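# INFINITELY MANY SADDLE CRITICAL POINTS WITHOUT SYMMETRY FOR DIRICHLET PROBLEMS WITH AN UNBALANCED DISCONTINUOUS OR SUBLINEAR NONLINEARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimax method for computing saddle points of the Dirichlet problem $-\Delta u=f(u)$ with discontinuous $f$ is given in [X. Yao, Math. Comp., 82 (2013), 2087–2136]. The higher saddle points computed there come from symmetry. In this paper, infinitely many are obtained with no symmetry of $f$ or of the domain. Suppose that, up to higher order terms, $f(t)=at^p$ for small $t>0$ and $f(t)=-b|t|^q$ for small $t<0$, where $a,b>0$ and an exponent $0$ means a jump. Assume $0\le p<q<1$, or $0\le p=q<1$ with $b/a$ small. Then on every bounded $C^1$ domain in $\mathbb R^n$, $n\ge2$, and for every large $N$, there is a saddle point with exactly $N+1$ nodal domains. If $p<q=1$, $n\ge3$ and $f(t)/t$ is nondecreasing for small $t<0$, there are infinitely many small solutions when $b$ is above the first eigenvalue, and none except $0$ when $b$ is below it.

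## 1. Introduction

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded connected open set with $C^1$ boundary, and let $\lambda_1$ be its first Dirichlet eigenvalue. Let $f$ be a Borel function with $f(0)=0$ and $|f(t)|\le C(1+|t|^s)$, where $s>0$ and $(n-2)s<n+2$. The Dirichlet problem
$$-\Delta u=f(u)\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega \tag{1.1}$$
has the variational functional
$$J(u)=\frac12\int_\Omega|\nabla u|^2-\int_\Omega F(u),\qquad F(t)=\int_0^tf,$$
which is locally Lipschitz continuous on $H^1_0(\Omega)$.

**Definition 1.1.** A *solution* of (1.1) is a weak solution in $H^1_0\cap L^\infty$. A *critical point* of $J$ is a point at which the generalized gradient [8] contains $0$; see [6]. A *saddle point* is a critical point that is neither a local minimum nor a local maximum.

Chang [6] developed critical point theory for such functionals in order to treat discontinuous $f$. Li and Zhou [13] introduced a local minimax method for finding multiple saddle points of smooth functionals. Yao and Zhou [20] and Yao [19] carried it over to nonsmooth functionals, in particular to (1.1) with upward jumps. The method looks for one new saddle point after another, which raises the question of how many there are. In the experiments of [19], $f$ is odd, and the saddle points beyond mountain pass type are found by imposing a reflection symmetry.

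The existence theory relies on symmetry as well. If $f$ is odd and sublinear at $0$, Clark's theorem gives infinitely many small solutions [7], [18]. Results without oddness are in [10], [11], [12]. To our knowledge, all results of this kind on general domains treat $f$ as a perturbation of an odd function. The superlinear analogue is studied in [1], [15], and low energy nodal solutions of sublinear problems in [2]. For $f(t)=at_+^p-bt_-^p$, Soave and Terracini [17] describe the nodal sets and construct infinitely many homogeneous solutions in the whole plane.

We consider nonlinearities that are far from odd already at leading order.

**(F)** For some $a,b,\gamma>0$ and all small $t>0$,
$$f(t)=at^p+f_+(t),\qquad f(-t)=-bt^q+f_-(t),$$
where $f_\pm$ are $C^1$, $f_\pm(0+)=0$, $|f_+'(t)|\le Ct^{p-1+\gamma}$ and $|f_-'(t)|\le Ct^{q-1+\gamma}$.

Replacing $u$ by $-u$, we may suppose $p\le q$.

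**Theorem 1.2.** *Assume (F) with $0\le p\le q<1$. If $p=q$, assume also $b/a\le\delta_0$, where $\delta_0>0$ depends only on $n$ and $p$. Then for every sufficiently large $N$, (1.1) has a solution $u_N$ such that:*

(a) *$\{u_N>0\}$ has exactly $N$ components, $\{u_N<0\}$ is connected, and $\nabla u_N\ne0$ on $\Omega\cap\{u_N=0\}$;*

(b) *$\|u_N\|_\infty\to0$ as $N\to\infty$;*

(c) *$u_N$ is a saddle point, and $J$ has a strict local maximum at $u_N$ along an $N$-dimensional subspace.*

When $f$ is linear on one side, there is a sharp threshold.

**Theorem 1.3.** *Let $n\ge3$. Assume (F) with $0\le p<q=1$, and assume that $f(t)/t$ is nondecreasing on some interval $(-t_0,0)$. If $b>\lambda_1$, the conclusions of Theorem 1.2 hold for an unbounded set of integers $N$. If $b<\lambda_1$, then $0$ is the only solution with small $L^\infty$ norm.*

Thus each of the following equations has infinitely many solutions on every such $\Omega$:
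$$\begin{aligned}
-\Delta u&=u_+^p-u_-^q, && p\ne q\text{ in }(0,1),\\
-\Delta u&=\chi_{\{u>0\}}-\delta\chi_{\{u<0\}}, && 0<\delta\le\delta_0,\\
-\Delta u&=\chi_{\{u>0\}}+\lambda u, && \lambda>\lambda_1,\ n\ge3.
\end{aligned}$$
In all three, $J$ is upper semi-differentiable in the sense of [19]. Together with Clark's theorem, the first is covered for all $p,q\in(0,1)$.

**Remark 1.4.** We do not treat $p=q$ with an intermediate ratio $b/a$, nor $q=1$ in the plane. The theorems are existence results; we do not claim that the algorithm of [19] reaches these solutions.

The solutions consist of $N$ small positive droplets in a negative background. A peak selection maximizes over finitely many variables and then minimizes. We use the opposite order: we minimize over the background and then maximize over the positions of the droplets. Max-min constructions with many bumps are due to Lin, Ni and Wei [14] and Cerami, Passaseo and Solimini [5]; see also [21]. Their bumps interact at short range. Our droplets interact like Coulomb charges, and the estimates must be uniform in their number.

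Three further ideas are borrowed. The analysis of one droplet resembles that for plasma and vortex patch problems [4], [9]. Convexity in the square of the unknown is the device behind [3]. Separating charges by moving one of them to the extremum of the potential is an argument of Lieb; see [16].

Section 2 replaces a droplet by a functional on a surrounding sphere. Section 3 sets up the max-min problem and proves an exchange inequality. Theorems 1.2 and 1.3 are proved in Sections 4 and 5.

## 2. A single droplet

Until Section 5, $q<1$. Let $|S|$ be the area of $\partial B_1$ and $\omega$ the uniform probability measure on $\partial B_1$. Put
$$\Phi(r)=\frac1{|S|}\int_r^1s^{1-n}\,ds.$$
Then $\Phi(|x|)$ is the fundamental solution vanishing on $\partial B_1$.

Let $U$ be the positive radial solution of $-\Delta U=a_0U^p$ in $B_1$ with zero boundary values, where $a_0$ is fixed by $a_0\int_{B_1}U^p=1$. Extend $U$ by $\Phi$. Then $U\in C^{1,1}_{\rm loc}$, $U'(r)<0$ for $r>0$, and
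$$U=\Phi*k_0(U),\qquad k_0(t)=a_0t^p\chi_{\{t>0\}}.$$
Let $\mu$ be the measure $k_0'(U)$. It is $a_0pU^{p-1}\chi_{B_1}dx$ if $p>0$, and $a_0/|U'(1)|$ times surface measure on $\partial B_1$ if $p=0$.

For a small droplet radius $\rho>0$, set
$$V=\Phi(\rho),\quad \varepsilon=e^{-(\log V)^2},\quad D=V^{1/4},\quad \ell=\Big(\frac V{\varepsilon\log V}\Big)^{1/2},\quad\Lambda=\frac V{\sqrt\varepsilon},$$
$$\Theta=-\Phi(\ell),\qquad\alpha=\frac{\rho^{2-n}}V,\qquad\tau=\frac{(1-p)\alpha}{2|S|V}.$$
Near the droplets, the background will have depth within $D$ of $V$ and source density about $\varepsilon$.

As $\rho\to0$, we have $\alpha\to(n-2)|S|$, and $\varepsilon$ is smaller than every power of $1/V$. If $n\ge3$, then $\Theta$ has a positive limit and $\tau\asymp V^{-1}$. If $n=2$, then $\Theta\sim(\log V)^2/4\pi$ and $\tau\asymp V^{-2}$. In both cases
$$\Theta=o(D),\quad \tau D^2=o(1),\quad\rho=o(\tau V),\quad\rho^{n-1}=o(1/V).\tag{2.1}$$

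We replace $u(x)$ by $A^{-1}u(Rx)$, where
$$aR^2A^{p-1}=a_0\rho^{(n-2)p-n},\qquad bR^2A^{q-1}=\varepsilon V^{-q}.\tag{2.2}$$
Then (1.1) becomes $-\Delta u=f_*(u)$ in $\mathcal O=\Omega/R$, with $f_*(t)=R^2A^{-1}f(At)$. Write
$$k(t)=\rho^nf_*(\rho^{2-n}t),\qquad g(t)=-f_*(-t).$$

**Definition 2.1.** A triple $(\rho,A,R)$ satisfying (2.2) is *admissible* if the following hold.

(a) On $[2\Phi(2),2U(0)]$, the total variation of $k-k_0$ is at most $V^{-3}$, and $|k-k_0|+|t(k-k_0)'|\le V^{-3}$ for $t\ne0$. On $(0,2V]$,
$$\Big|\frac{g(t)}{\varepsilon(t/V)^q}-1\Big|+\Big|\frac{tg'(t)}{g(t)}-q\Big|\le V^{-3}.$$

(b) $|B_{10\ell}(x)\setminus\mathcal O|\ge\frac14|B_{10\ell}|$ for all $x\in\partial\mathcal O$.

(c) The part of $\mathcal O$ within distance $\Lambda$ of $\partial\mathcal O$ has measure at most $|\mathcal O|/V$.

**Lemma 2.2.** *Fix a small $\rho_0>0$. If $p=q$, let $b/a$ be small in terms of $n,p,\rho_0$. For every large $N$ there is an admissible triple with $\rho\le\rho_0$ and $\varepsilon|\mathcal O|=N$. Moreover $AV\to0$ as $N\to\infty$, and $\rho\to0$ if $p<q$.*

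*Proof.* By (2.2),
$$\frac baA^{q-p}=\frac{\varepsilon\rho^{\,n-(n-2)p}}{a_0V^q},\qquad (R\Lambda)^2=\frac{V^{2-q}A^{1-q}}b.$$
By (F), the errors in (a) are at most $C_f(AV)^\gamma+C\varepsilon$. Conditions (b) and (c) hold once $VR\Lambda$ is small in terms of $\Omega$.

If $p<q$, then $A$ and $R$ are continuous functions of $\rho$, and $A$ is smaller than every power of $1/V$. So the triple is admissible for small $\rho$. Since $\varepsilon|\Omega|R^{-n}\to\infty$ as $\rho\to0$, every large $N$ is attained.

If $p=q$, the first identity fixes some $\rho\le\rho_0$ independently of $N$. Define $R$ by $\varepsilon|\Omega|=NR^n$ and $A$ by (2.2). Both tend to $0$ as $N\to\infty$. $\square$

From now on the triple is admissible and $\rho$ is small. Constants $C,c>0$ depend only on $n,p,q$. The symbol $o(\cdot)$ refers to $\rho\to0$ and is uniform in all other data, in particular in $N$.

For measures on $\bar B_2$, put $\|\sigma\|_*=\sup_{x,r}r^{1-n}|\sigma|(B_r(x))$. The usual dyadic estimate gives $\|\Phi*\sigma\|_{C^{3/4}(\bar B_2)}\le C\|\sigma\|_*$. Let $\mathcal X=C^{1/2}(\bar B_2)$. The next lemma takes the place of differentiability of $f$.

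**Lemma 2.3.** (a) *If $\eta_0,\eta_1$ are small in $C^1(\bar B_2)$, then*
$$k(U+\eta_1)-k(U+\eta_0)=(\eta_1-\eta_0)\mu_{01}$$
*for a measure with $\|\mu_{01}\|_*\le C$. As $\rho$ and the norms $\|\eta_i\|_{C^1}$ tend to $0$, $\mu_{01}\to\mu$ weakly.*

(b) *If $\|\mu_j\|_*\le C$ and $\mu_j\to\mu$ weakly, then the maps $\eta\mapsto\Phi*(\eta\mu_j)$ and $\eta\mapsto\int\eta\,d\mu_j$ converge in operator norm on $\mathcal X$.*

*Proof.* (a) Put $W_s=U+(1-s)\eta_0+s\eta_1$ and $\mu_{01}=\int_0^1k'(W_s)\,ds$. For levels $t$ near $0$, the measure $k'(W_s)$ is defined by the coarea formula
$$\zeta\mapsto\int dk(t)\int_{\{W_s=t\}}\frac{\zeta}{|\nabla W_s|}.$$
For the other levels it is a bounded function. The identity follows by mollifying $k$. The level sets near level $0$ are radial graphs, and they converge in $C^1$ to those of $U$. With Definition 2.1(a), this gives the bound and the convergence.

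(b) A bounded sequence $\eta_j$ in $\mathcal X$ has a uniformly convergent subsequence. Along it, $\eta_j(\mu_j-\mu)\to0$ weakly. The potentials are bounded in $C^{3/4}$, so they tend to $0$ in $\mathcal X$. $\square$

Fix a nonzero radial $\zeta_0\ge0$ in $C_c^\infty(B_{1/2})$, and let $Z=\nabla\zeta_0$. Integration by parts shows that
$$\Big(\int Z_i\,\partial_jU\Big)_{i,j}\ \text{ is a positive multiple of the identity.}\tag{2.3}$$
On $\mathcal X\times\mathbb R^n\times\mathbb R$, define
$$L(\eta,\mathbf c,\theta)=\Big(\eta-\Phi*(\eta\mu+\mathbf c\cdot Z)-\theta,\ \int Z\eta,\ \int\eta\,d\mu-(n-2)|S|\theta\Big).$$

**Lemma 2.4.** *$L$ is invertible, and the last component of $L^{-1}(0,0,1)$ is $(1-p)/(2|S|)$.*

*Proof.* By scaling, $W=x\cdot\nabla U-\frac2{1-p}U$ solves $-\Delta W=W\mu$. Outside $B_1$,
$$W=-\Big(n-2+\frac2{1-p}\Big)\Phi-\frac1{|S|}.$$
The radial harmonic function $W-\Phi*(W\mu)$ is constant. Comparing outside $B_1$, we get
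$$L(W,0,-1/|S|)=\big(0,0,-2/(1-p)\big).\tag{2.4}$$

Since $L$ is a compact perturbation of the identity, it remains to prove injectivity. Let $(\eta,\mathbf c,\theta)$ be in the kernel. We have $\partial_jU=\Phi*(\partial_jU\,\mu)$. Integrating the first equation against $\partial_jU\,\mu$ and using (2.3) gives $\mathbf c=0$.

Expand $\eta$ in spherical harmonics. For degree $l\ge1$, convolution with $\Phi$ has the kernel
$$K_l(r,s)=\frac{\min(r,s)^l\max(r,s)^{2-n-l}}{2l+n-2}\le\frac n{2l+n-2}K_1(r,s).$$
The function $|U'|$ solves the integral equation of degree $1$. Hence each coefficient $\eta_l$ satisfies
$$\int|\eta_l||U'|\,d\mu\le\frac n{2l+n-2}\int|\eta_l||U'|\,d\mu,$$
and so $\eta_l=0$ for $l\ge2$.

For each degree, the solutions of the radial differential equation that are bounded at $0$ form a line. Thus the part of degree $1$ is a combination of the $\partial_jU$, and it vanishes by (2.3). What remains is a multiple of $(W,0,-1/|S|)$, which vanishes by (2.4). $\square$

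Let $Y=L^2(\omega)$, with norm $\|\cdot\|$. Write $\bar\varphi$ for the mean of $\varphi\in Y$, and $\mathcal P(x,\cdot)$ for the Poisson kernel with respect to $\omega$. Put $\sigma^\rho=\rho^{-n}\sigma(\cdot/\rho)$.

Let $\hat g$ equal $g$ on $[|\Phi(2)|/2,2V]$ and be extended continuously by constants. Then $|\hat g|+|\hat g'|\le C\varepsilon$. Define $\hat f(x,t)=f_*(t)$ for $|x|<2\rho$, and $\hat f(x,t)=-\hat g(-t)$ otherwise.

**Proposition 2.5.** *Let $\|\varphi-V\|<3D$, and let $h$ be the harmonic extension of $\varphi$. There are $z\in H^1_0(B_1)$ and $\mathbf c\in\mathbb R^n$ such that $u=z-h$ satisfies*
$$-\Delta u=\hat f(x,u)+\mathbf c\cdot Z^\rho\ \text{ in }B_1,\qquad\rho^{n-2}u(\rho\,\cdot)=U+o(1)\ \text{ in }C^1(\bar B_2).\tag{2.5}$$
*On this ball of $Y$ there is a $C^1$ functional $H$ with*
$$H'(\varphi)=\int_{B_1}\mathcal P(x,\cdot)(-\Delta z)(x)\,dx.\tag{2.6}$$
*It satisfies*
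$$H'(V)=1+O(V^{-3}),\qquad\|H'(\varphi)-\bar\varphi/V\|_\infty=o(\tau V),\tag{2.7}$$
$$\|H'(\varphi+\phi)-H'(\varphi)-(V^{-1}+\tau)\bar\phi\|\le o(\tau)\|\phi\|.\tag{2.8}$$

*Proof.* **Step 1: reduction to $B_2$.** Let $K$ be the Green operator of $B_1$, with kernel $\Phi(|x-x'|)+\Gamma(x,x')$. The function $\Gamma$ is harmonic in each variable and vanishes when either variable is $0$.

For $\mathbf w=(\eta,\mathbf c,\theta)$, put $\sigma=k(U+\eta)\chi_{B_2}+\mathbf c\cdot Z$ and $m=\int\sigma$. The equation
$$z_1=-K\big[\chi_{\{|x|>2\rho\}}\,\hat g(h-K\sigma^\rho-z_1)\big]$$
has a unique solution, by contraction in $L^2$, and $\|z_1\|_{C^{1,1/2}}\le C\varepsilon$. Denote differences between two sets of data by $\delta$. Since $\|K\delta\sigma^\rho\|_\infty\le CV\|\delta\sigma\|_*$, elliptic estimates give
$$\|\delta z_1\|_{L^2(B_1)}+\|\delta z_1\|_{C^1(B_{1/4})}\le C\varepsilon(\|\delta\varphi\|+V\|\delta\sigma\|_*).$$

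Set $z=K\sigma^\rho+z_1$. Since $\rho^{n-2}\Phi(\rho r)=\Phi(r)+\rho^{n-2}V$, we have on $B_2$
$$\rho^{n-2}u(\rho\,\cdot)=\Phi*\sigma+\rho^{n-2}(Vm-\bar\varphi)+\mathcal R,$$
$$\mathcal R(x)=\rho^{n-2}\Big[\int\Gamma(\rho x,\rho x')\sigma(x')\,dx'+z_1(\rho x)-h(\rho x)+\bar\varphi\Big].$$
By (2.1), $\mathcal R=o(1)$ in $C^{1,1/2}(\bar B_2)$, and
$$\|\delta\mathcal R\|_{\mathcal X}\le o(1)\|\delta\sigma\|_*+o(1/V)\|\delta\varphi\|.$$
It therefore suffices to find a small zero of
$$\mathcal N(\mathbf w,\varphi)=\Big(\eta-\Phi*(\sigma-k_0(U))-\theta-\mathcal R,\ \int Z\eta,\ m-\alpha\theta-\frac{\bar\varphi}V\Big).$$
At such a zero, $\rho^{n-2}u(\rho\,\cdot)=U+\eta$ and $\int Z^\rho u=0$.

**Step 2: the fixed point.** By Lemma 2.3,
$$\|\delta\mathcal N-L\,\delta\mathbf w+(0,0,\overline{\delta\varphi}/V)\|\le\vartheta\|\delta\mathbf w\|+o(1/V)\|\delta\varphi\|,\tag{2.9}$$
where $\vartheta\to0$ with $\rho$ and the $C^1$ norms of the two functions $\eta$.

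Let $L_1$ be $L$ with $\mu$ replaced by a fixed mollification $\mu_1$. By Lemma 2.3(b), we can arrange $\|I-L_1^{-1}L\|\le1/4$. Consider
$$\mathbf w\mapsto\mathbf w^\sharp=\mathbf w-L_1^{-1}\mathcal N(\mathbf w,\varphi).$$
Its first component satisfies
$$\eta^\sharp=\Phi*\big[\mu_1(\eta^\sharp-\eta)+\mathbf c^\sharp\cdot Z+k(U+\eta)\chi_{B_2}-k_0(U)\big]+\theta^\sharp+\mathcal R.$$
Hence $\|\eta^\sharp\|_{C^{1,1/2}}\le C_0$, for a fixed $C_0$, whenever $\mathbf w$ and $\mathbf w^\sharp$ are small.

The set $\{\|\mathbf w\|\le r,\ \|\eta\|_{C^{1,1/2}}\le C_0\}$ is closed. By interpolation, $\eta$ is $C^1$-small on it when $r$ is small. By (2.9) and $\mathcal N(0,\varphi)=o(1)$, our map is a $\frac12$-contraction of this set into itself for a small fixed $r$. The fixed point is $o(1)$, which proves (2.5).

Now (2.9) holds at the fixed points with $\vartheta=o(1)$, so
$$\delta\mathbf w=L^{-1}(0,0,\overline{\delta\varphi}/V)+o(1/V)\|\delta\varphi\|.$$
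Since $m=\bar\varphi/V+\alpha\theta$, Lemma 2.4 yields
$$m=\frac{\bar\varphi}V+o(\tau V),\quad\delta m=\Big(\frac1V+\tau\Big)\overline{\delta\varphi}+o(\tau)\|\delta\varphi\|,\quad\|\delta\sigma\|_*\le\frac CV\|\delta\varphi\|.\tag{2.10}$$

**Step 3: the energy.** Put
$$H(\varphi)=\frac12\int_{B_1}|\nabla z|^2-\int_{B_1}\int_0^u\hat f(x,t)\,dt\,dx.$$
For fixed $\rho$, $z$ depends Lipschitz continuously on $\varphi$ in $H^1_0$, and $u$ does so in $L^2(B_1)\cap L^\infty(B_{2\rho})$. The set $B_{2\rho}\cap\{u=0\}$ is null. Since $\int Z^\rho\delta u=0$,
$$\delta H=\int(-\Delta z)\,\delta z-\int\hat f\,\delta u+o(\|\delta\varphi\|)=\int(-\Delta z)\,\delta h+o(\|\delta\varphi\|)$$
as $\delta\varphi\to0$. This is (2.6). Explicitly,
$$H'(\varphi)=m+\int(\mathcal P-1)\sigma^\rho\,dx-\int_{|x|>2\rho}\mathcal P\,\hat g(-u)\,dx.$$
The last two terms are $O(\rho+\varepsilon)$ uniformly. Their Lipschitz constant in $Y$ is $O(\rho/V+\varepsilon)=o(\tau)$. With (2.10), this gives (2.8) and the second part of (2.7).

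Finally, radial sources annihilate $\Gamma$ and $\mathcal P-1$. Hence $\mathcal N(0,V)=O(V^{-3})$. For $\varphi=V$ we obtain $\|\sigma-k_0(U)\|_*=O(V^{-3})$, and so $H'(V)=1+O(V^{-3})$. $\square$

## 3. A max-min method

We first extend $H$ to all of $Y$. Let $\kappa$ be the continuous function that equals $0$ for $t\le V-4D$, equals $1+\tau(t-V)$ for $t\ge V-3D$, and is affine in between. Put
$$e(s)=\frac1V\int_V^st\,\kappa(t)\,dt.$$
For $|s-V|<3D$ we have $e(s)=s-V+o(1)$ and $e''(s)=V^{-1}+\tau+o(\tau)$.

Choose a smooth cutoff $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and set
$$P(\varphi)=\chi(\|\varphi-V\|/D)\,\big[H(\varphi)-H(V)-e(\bar\varphi)\big].$$
By (2.7) and (2.8),
$$\begin{gathered}|P|=o(\tau D^2),\qquad\|P'\|=o(\tau D),\qquad\operatorname{Lip}P'=o(\tau),\\ \|P'(\varphi)\|_\infty=o(\tau V)\quad\text{if }|\varphi|\le3V.\end{gathered}\tag{3.1}$$

Let $T$ be smooth, with $T(t)=t$ on $[0,2V]$, $0\le T'\le1$ and $|T|\le3V$. Define
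$$E(\varphi)=e(\overline{T\varphi})+P(T\varphi).$$
Its Gateaux derivative is $T'(\varphi)[e'(\overline{T\varphi})+P'(T\varphi)]$. This function takes values in $[0,C]$, and it vanishes unless $\overline{T\varphi}>V-4D$.

Next we truncate the background. Let $\tilde g=g$ on $(0,V+3D]$ and $\tilde g(t)=g(t)(V+4D-t)/D$ on $[V+3D,V+4D]$. Extend $\tilde g$ continuously by constants, and put $G(t)=\int_0^t\tilde g$. Then $0\le\tilde g\le2\varepsilon$.

**Definition 3.1.** A *configuration* is a finite set $X=\{x_j\}\subset\mathcal O$ with $|x_i-x_j|\ge4$ for $i\ne j$ and $\operatorname{dist}(x_j,\partial\mathcal O)\ge10$. Write $B^j=B_1(x_j)$, $\mathcal O_X=\mathcal O\setminus\bigcup\bar B^j$, and $v_j=v(x_j+\cdot)|_{\partial B_1}$. For $v\in H^1_0(\mathcal O)$, put
$$I_X(v)=\frac12\int_{\mathcal O}|\nabla v|^2-\int_{\mathcal O_X}G(v)+\sum_jE(v_j),\qquad M(X)=\min I_X.$$

The function $v$ stands for $-u$ outside the balls. The minimum exists because $I_X$ is coercive and its last two terms are weakly continuous. For a fixed number of points, $M$ is an infimum of continuous functions of $X$, so it is upper semicontinuous.

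Let $v$ be a minimizer, and let $\omega_j$ be the translate of $\omega$ to $\partial B^j$. Then
$$-\Delta v=\tilde g(v)\chi_{\mathcal O_X}-\nu,\qquad\nu=\sum\nu_j,\quad\nu_j=E'(v_j)\,\omega_j.\tag{3.2}$$
In particular, $v$ is continuous in $\mathcal O$. Put $v^*=\sup v$. We call $x_j$ *active* if $\bar v_j>V-4D$.

**Lemma 3.2.** (a) *$0<v\le V+4D$ in $\mathcal O$.*

(b) *$\sup_{B_6(x_j)}(v^*-v)\le C\big(1+\inf_{B_6(x_j)}(v^*-v)\big)$.*

(c) *If $v(x)\ge V-4D$, then $B_{10\ell}(x)\subset\mathcal O$ and $v=(1+o(1))V$ on $B_{4\ell}(x)$.*

(d) *Let $0<t\le V+3D$, and suppose $v\ge t$ on every $\bar B^j$. Let $\mathcal U\Subset\mathcal O$ be a smooth domain whose first eigenvalue is less than $\inf_{0<s\le t}g(s)/s$. If $\zeta$ is its first eigenfunction with $\max\zeta=1$, then $v\ge t\zeta$ in $\mathcal U$.*

*Proof.* Testing (3.2) with $(v-V-4D)_+$ gives the upper bound in (a). The potential of the restriction of $\Delta v$ to $B_8(x_j)$ is bounded there by $C$. So (b) follows from Harnack's inequality.

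If $\nu_j\ne0$, then $v>V-4D$ somewhere on $\partial B^j$. By (b), $v\ge V-C_1D$ on $\bar B^j$. Hence $\min(v,V-C_1D)$ is superharmonic, and so it is nonnegative. Since $q<1$, a small nonnegative bump in $\mathcal O_X$ has less energy than $0$. Thus $v\not\equiv0$, and $v>0$.

For (c), extend $v$ by zero. Then $\Delta v\ge-2\varepsilon$ in $\mathbb R^n$. The mean of $V+4D-v\ge0$ over $B_{20\ell}(x)$ is therefore at most $8D+C\varepsilon\ell^2=o(V)$. By Definition 2.1(b), $B_{10\ell}(x)$ contains no boundary point. The mean value inequality for $\min(v,V-C_1D)$ on balls of radius $\ell$ now gives the pointwise bound.

For (d), $s=\min v/\zeta$ is attained inside $\mathcal U$. If $s<t$, then $-\Delta v=g(v)$ near the contact point. So $v-s\zeta$ is strictly superharmonic near an interior minimum, which is impossible. $\square$

The next lemma expresses convexity in $v^2$. The positivity of $\tau$ is essential here.

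**Lemma 3.3.** *Let $w\in H^1_0(\mathcal O)$ with $0\le w\le V+4D$, and put $\psi=w/v$. Then*
$$I_X(w)-I_X(v)\ge\frac12\int v^2|\nabla\psi|^2+\int_{\mathcal O_X}\beta+\sum_j\beta_j,\tag{3.3}$$
*where*
$$\beta=\int_v^wt\Big(\frac{\tilde g(v)}v-\frac{\tilde g(t)}t\Big)dt\ \ge\ c\,\varepsilon V^{-2}v\,(w-v)^2,\tag{3.4}$$
$$\beta_j=E(w_j)-E(v_j)-\int\frac{w^2-v^2}{2v}\,d\nu_j\ \ge\ \frac12d_j-o(1)\int_{B^j}v^2|\nabla\psi|^2,\tag{3.5}$$
$$d_j=\frac1V\int_{\bar v_j}^{\bar w_j}t\big(\kappa(t)-\kappa(\bar v_j)\big)dt\ \ge\ c\,\tau\kappa(\bar v_j)(\bar w_j-\bar v_j)^2.\tag{3.6}$$
*In particular, the minimizer of $I_X$ is unique.*

*Proof.* Test (3.2) with $v$ and with $w^2/(v+s)$, $s>0$, and use
$$\nabla v\cdot\nabla\frac{w^2}{v+s}=|\nabla w|^2-\Big|\nabla w-\frac w{v+s}\nabla v\Big|^2.$$
Letting $s\downarrow0$ gives (3.3) by Fatou's lemma.

On $(0,V+4D)$ we have
$$-(\tilde g(t)/t)'\ge c\varepsilon V^{-2},\qquad|\kappa(t)-\kappa(s)|\ge c\tau\kappa(s)|t-s|.$$
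Since $\int_s^{s'}t(t-s)\,dt=(s'-s)^2(2s'+s)/6$, these give (3.4) and (3.6).

To prove (3.5), let $\psi_j=\bar w_j/\bar v_j$. This is the mean of $\psi$ with respect to $v\,\omega_j$. The contribution of $e$ to $\beta_j$ is exactly
$$d_j-\frac12e'(\bar v_j)\int v(\psi-\psi_j)^2\,d\omega_j.$$
The second term vanishes if $x_j$ is inactive. If $x_j$ is active, then $v=(1+o(1))V$ on $B^j$, and the trace Poincaré inequality gives
$$S_j:=\int v^2(\psi-\psi_j)^2\,d\omega_j\le C\int_{B^j}v^2|\nabla\psi|^2.$$
The second term is then $O(S_j/V)$.

It remains to bound the contribution of $P$. If $\bar v_j<V-3D$, it equals $P(w_j)=o(\tau D^2)$. This is zero unless $\bar w_j\ge V-2D$, in which case $d_j\ge c\tau D^2$. If $\bar v_j\ge V-3D$, put $\phi=w_j-v_j$. The contribution is
$$P(w_j)-P(v_j)-\langle P'(v_j),\phi\rangle-\int P'(v_j)\frac{\phi^2}{2v_j}\,d\omega,$$
which is $o(\tau)\|\phi\|^2$ by (3.1). Here $\|\phi\|^2\le C\bar\phi^2+2S_j$ and $\tau\bar\phi^2\le Cd_j$. This proves (3.5).

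If $w$ is another minimizer, then $\psi$ is constant and $\beta=0$, so $w=v$. $\square$

We now estimate the effect of moving a droplet. The sharp constant $\frac12$ is needed in Section 4. For a point $y$, define $v_y$ and $\omega_y$ as for the $x_j$.

**Lemma 3.4.** (a) *If $x_i$ is inactive, then $M(X\setminus\{x_i\})\ge M(X)+2D$.*

(b) *Let the configuration $X'$ be obtained by adding a point $y$ with $v(y)\ge V-4D$, by deleting an active point $x_i$, or by doing both. Then*
$$M(X')-M(X)\ge\Big[e(\bar v_y)-\big(\tfrac12+o(1)\big)\Theta\Big]+\Big[-e(\bar v_i)-\big(\tfrac12+o(1)\big)\Theta\Big].$$
*Each bracket is present only if the corresponding change is made.*

*Proof.* Let $w$ minimize $I_{X'}$. Put $\xi=V(\psi-1)$ and
$$\mathcal D=\frac12\int v^2|\nabla\psi|^2+\int_{\mathcal O_X}\beta+\frac12\sum_{x_j\in X\cap X'}d_j\ \ge0.$$
Changing $\mathcal O_X$ by one ball changes the energy by $O(\varepsilon V)$. So Lemma 3.3 gives
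$$M(X')-M(X)\ge(1-o(1))\mathcal D+\big[E(w_y)\big]-\Big[E(v_i)+\int\frac{w^2-v^2}{2v}\,d\nu_i\Big]-o(1).$$
If $x_i$ is inactive, then $\nu_i=0$ and $E(v_i)\le-(3-o(1))D$. This proves (a).

For (b), both $e'$ on $[0,V+4D]$ and the density of $\nu_i$ lie in $[0,1+o(1)]$. Also $|P|=o(1)$. Hence
$$\begin{aligned}M(X')-M(X)\ge{}&(1-o(1))\mathcal D+\Big[e(\bar v_y)-(1+o(1))\int\xi_-\,d\omega_y\Big]\\&-\Big[e(\bar v_i)+(1+o(1))\int\xi_+\,d\omega_i\Big]-o(1).\end{aligned}\tag{3.7}$$

Let $x$ be $x_i$ or $y$. By Lemma 3.2(c), $v=(1+o(1))V$ on $B_{2\ell}(x)$. Poincaré's inequality on the disjoint balls $B_2(x_j)$ and (3.4) give
$$\int_{B_\ell(x)}\xi^2\le C\int_{B_{2\ell}(x)}\big(|\nabla\xi|^2+\chi_{\mathcal O_X}\xi^2\big)\le\frac{CV}\varepsilon\mathcal D.$$
Since $V/(\varepsilon\ell^n)=\ell^{2-n}\log V=o(\Theta)$, we obtain
$$\ell^{-n}\int_{B_\ell(x)}\xi^2\le o(\Theta)\,\mathcal D.\tag{3.8}$$

By the Cauchy–Schwarz inequality, the means of a function over concentric spheres of radii $1$ and $r\in[1,\ell]$ differ by at most $\sqrt\Theta$ times the $L^2$ norm of its gradient. Average over $r\in[\ell/2,\ell]$ and use (3.8). This gives
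$$\int\xi_+\,d\omega_i\le\sqrt\Theta\,\|\nabla\xi_+\|_{L^2(B_\ell(x_i))}+o(1)\sqrt{\Theta\mathcal D},$$
and the same estimate for $\xi_-$ at $y$. The gradients of $\xi_+$ and $\xi_-$ live on disjoint sets, so
$$\tfrac12\|\nabla\xi_+\|^2_{L^2(B_\ell(x_i))}+\tfrac12\|\nabla\xi_-\|^2_{L^2(B_\ell(y))}\le(1+o(1))\mathcal D.$$
Inserting these bounds in (3.7) and applying Young's inequality proves (b). $\square$

## 4. Existence of saddle points

Let $N=\varepsilon|\mathcal O|$, as in Lemma 2.2. The number of points in a configuration is bounded, and the configurations of each size form a compact set. So there is a configuration $X$ maximizing
$$M(X)-\tfrac12D\,|\#X-N|.\tag{4.1}$$
Let $v$ be the minimizer of $I_X$. We show that none of the truncations or constraints is in effect.

**Lemma 4.1.** *$X$ has exactly $N$ points. They are more than $5$ apart and at least $\ell$ from $\partial\mathcal O$. Moreover, $v<V+D$ in $\mathcal O$ and $v>V-D$ on every $\bar B^j$.*

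*Proof.* **Step 1: lower bounds.** Adding or deleting one point raises $M$ by at most $D/2$. By Lemma 3.4, every point is active and $e(\bar v_i)\ge-D/2-\Theta$. Therefore
$$\bar v_i\ge V-D/2-o(D),\qquad\nu_i(\mathcal O)=1+o(1).\tag{4.2}$$
Lemma 3.2(c) gives the distance from the boundary.

We have $g(s)/s\ge c\varepsilon/V$, while a ball of radius $\Lambda/4$ has first eigenvalue $C\varepsilon/V^2$. So Lemma 3.2(d) applies to such balls. If $X$ is empty, it gives $v^*\ge V$. In all cases, $v^*\ge V-D$. By Lemma 3.2(c), $v^*$ is attained at a point $y$ far from the boundary.

**Step 2: the maximum point is vacant.** Let $\bar v(x,s)$ be the mean of $v$ on $\partial B_s(x)$. For $0\le s<r$ and $B_r(x)\subset\mathcal O$, Green's formula and (3.2) give
$$v^*-\bar v(x,s)\ge\int\big[\Phi(\max(|x'-x|,s))-\Phi(r)\big]_+\,d\nu(x')-C\varepsilon r^2.\tag{4.3}$$
Taking $x=y$, $s=0$ and $r=8$ gives $\nu(B_6(y))\le C\varepsilon$. By (4.2), $|x_j-y|\ge5$ for all $j$, so $y$ can be added to $X$. Also $\bar v_y\ge v^*-C\varepsilon$, because $\Delta v\ge-2\varepsilon$.

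**Step 3: separation.** Adding $y$ in Lemma 3.4(b) gives
$$v^*\le V+D/2+o(D).$$
Replacing $x_i$ by $y$ leaves the penalty in (4.1) unchanged. Hence
$$v^*-\bar v_i\le(1+o(1))\Theta.\tag{4.4}$$
By Lemma 3.2(b), $v\ge v^*-C\Theta$ on $\bar B^i$. Since $\Theta=o(D)$, the asserted bounds on $v$ follow.

Now use (4.3) with $x=x_i$, $s=1$ and $r=\varepsilon^{-1/2}/\log V$. Then $\varepsilon r^2=o(1)$ and $-\Phi(r)=(1-o(1))\Theta$. The measure $\nu_i$ alone contributes $(1-o(1))\Theta$ to the right side. Another point within distance $5$ would add at least
$$(1-o(1))\big(\Phi(6)-\Phi(r)\big)\ge c\Theta.$$
This contradicts (4.4).

**Step 4: the number of points.** Put $s=(v^*-V)/V$. By (3.1) and (4.4),
$$\nu_j(\mathcal O)=1+(1+\tau V)s+o(D/V).$$
By Lemma 3.2(d) on balls of radius $\Lambda/4$, we have $v\ge v^*-C\Theta$ at distance at least $\Lambda/2$ from $\partial\mathcal O$. There
$$g(v)=\varepsilon\big(1+qs+o(D/V)\big).$$

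Testing (3.2) with $\min(v/t,1)$ and letting $t\downarrow0$ gives
$$\nu(\mathcal O)\le\int_{\mathcal O_X}\tilde g(v)\le2\varepsilon|\mathcal O|.\tag{4.5}$$
In particular, the balls occupy a fraction $O(\varepsilon)$ of $\mathcal O$.

For the reverse bound, test with a cutoff that is $0$ within $\Lambda/2$ of the boundary, is $1$ beyond distance $\Lambda$, and has Laplacian $O(\Lambda^{-2})$. By Definition 2.1(c),
$$\nu(\mathcal O)\ge\int_{\mathcal O_X}g(v)-CN/V.$$
Altogether,
$$\#X=N\big(1-(1-q+\tau V)s+o(D/V)\big).\tag{4.6}$$

Suppose $\#X>N$. Deleting a point lowers the penalty by $D/2$, so it lowers $M$ by at least $D/2$. Lemma 3.4(b) gives $s\ge D/(3V)$, and (4.6) gives $\#X<N$, a contradiction.

Suppose $\#X<N$. Then adding $y$ lowers $M$ by at least $D/2$. So $s\le-D/(3V)$, and (4.6) gives $\#X>N$. Hence $\#X=N$. $\square$

*Proof of Theorem 1.2.* **Step 1: gluing.** Apply Proposition 2.5 to each $v_j$. Translate the resulting $z_j$ to $B^j$, extend it by zero, and put
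$$u=\sum_jz_j-v.$$
The function $v$ is harmonic in $B^j$, so there $u$ is the function given by Proposition 2.5. By (2.6), the singular part of $-\Delta z_j$ is $-H'(v_j)\omega_j$. By Lemma 4.1, this cancels $\nu_j$.

On the annulus $2\rho<|x-x_j|<1$ we have $|\Delta u|\le C\varepsilon$. The boundary values of $-u$ are $\rho^{2-n}(|\Phi(2)|+o(1))$ and $V+O(D)$. The maximum principle gives $|\Phi(2)|/2<-u<2V$ there, so $\hat f(x-x_j,u)=f_*(u)$. Consequently,
$$-\Delta u=f_*(u)+\sum_j\mathbf c_j\cdot Z^\rho(\cdot-x_j)\quad\text{in }\mathcal O,\tag{4.7}$$
and $u\in W^{2,r}_{\rm loc}$ for all $r<\infty$.

**Step 2: the multipliers vanish.** Fix $i$ and $l\in\{1,\dots,n\}$, and let $\mathbf e_l$ be the $l$th coordinate vector. Choose $\zeta\in C_c^\infty(B_2(x_i))$ equal to $1$ near $\bar B^i$. The map $\Psi_s(x)=x+s\zeta(x)\mathbf e_l$ translates $B^i$ and fixes the other balls. By Lemma 4.1, $X_s=\Psi_s(X)$ is a configuration for small $|s|$.

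Uniformly for $w$ in bounded sets of $H^1_0$,
$$I_{X_s}(w\circ\Psi_s^{-1})=I_X(w)+s\,\mathcal T(w)+O(s^2),$$
$$\mathcal T(w)=\int\Big(\frac12|\nabla w|^2-G(w)\Big)\partial_l\zeta-\int\partial_lw\,\nabla w\cdot\nabla\zeta.$$
Let $w_s\circ\Psi_s^{-1}$ minimize $I_{X_s}$. Since $M(X_s)\le M(X)$, the $w_s$ form a minimizing family for $I_X$ as $s\to0$. By uniqueness and convergence of the Dirichlet integrals, $w_s\to v$ strongly. Moreover,
$$0\ge M(X_s)-M(X)\ge s\,\mathcal T(w_s)+O(s^2).$$
Using both signs of $s$, we get $\mathcal T(v)=0$.

On the support of $\nabla\zeta$ we have $v=-u$ and $G(v)=\int_0^uf_*$. Integrating by parts and using (4.7),
$$0=\mathcal T(v)=\int\zeta\,\partial_lu\,\big(\Delta u+f_*(u)\big)=-\int\partial_lu\ \mathbf c_i\cdot Z^\rho(\cdot-x_i).$$
By (2.3) and (2.5), $\mathbf c_i=0$.

Thus $u_N=Au(\cdot/R)$ solves (1.1). By (2.5), the zero set of $u$ in $B_{2\rho}(x_j)$ is a single radial graph on which $\nabla u\ne0$. Outside these balls, $u<0$. This proves (a). Part (b) follows from $\|u_N\|_\infty\le CAV$. The smallness required of $\rho$ depends only on $n,p,q$, so Lemma 2.2 provides $\delta_0(n,p)$.

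**Step 3: $u_N$ is a saddle point.** The zero set of $u_N$ is null, so $J$ has Gateaux derivative $0$ at $u_N$. Hence $u_N$ is critical [8]. Since $f(t)/t$ is strictly decreasing for small $t>0$, $J(u_N+s(u_N)_+)$ is strictly increasing for small $s>0$.

The function $|U'|$ satisfies $-\Delta|U'|+(n-1)r^{-2}|U'|=|U'|\mu$. Therefore
$$\int\big|\nabla|U'|\big|^2-\int|U'|^2\,d\mu=-(n-1)\int\frac{|U'|^2}{r^2}<0.$$
By approximation, there is a fixed $\zeta\in C_c^\infty(\mathbb R^n)$ with $\int|\nabla\zeta|^2<\int\zeta^2d\mu$.

Perturb $u$ by $s\rho^{2-n}\zeta((\cdot-x_j)/\rho)$, with $s$ small. Apply Lemma 2.3(a) in $B_{2\rho}(x_j)$, and $|g'|\le C\varepsilon$ outside it. The derivative of the energy in $s$ is a positive multiple of
$$s\Big(\int|\nabla\zeta|^2-\int\zeta^2\,d\mu+o(1)\Big).$$
These $N$ perturbations have disjoint supports. This proves (c). $\square$

**Remark 4.2.** If $p<q$, then (2.5) shows that the positive nodal domains are asymptotically balls of the common radius $\rho R$. Their centers become uniformly distributed in $\Omega$. To see this, test (3.2) with $\zeta(R\,\cdot)$ for $\zeta\in C_c^\infty(\Omega)$, and use $VR^2/\varepsilon\to0$.

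## 5. Linear growth on the negative side

When $q=1$, the lower bound in (3.4) is lost. We recover what is needed from the terms $d_j$ and from the truncation of $g$. In this section, constants may depend on $\Omega$ and $f$.

*Proof of Theorem 1.3.* Suppose $b<\lambda_1$, and let $u$ be a small solution. Testing with $u_-$ gives $u\ge0$. Then $f(u)\ge2\lambda_1u$, and testing with the first eigenfunction gives $u=0$.

Now suppose $b>\lambda_1$. Let $\rho\to0$ and define $A,R$ by (2.2), so that $bR^2=\varepsilon/V$. As in Lemma 2.2, $AV\to0$ and Definition 2.1(a) holds. Definition 2.1(b) holds because $R\ell\to0$. We do not use Definition 2.1(c). Proposition 2.5 is unchanged. Since $n\ge3$, we have $\varepsilon|\mathcal O|/V\to\infty$.

**Step 1: the maximizer.** Maximize $M(X)$, without penalty, over configurations with $\#X\le\sqrt\varepsilon\,|\mathcal O|$. The balls then occupy a fraction $o(1)$ of $\mathcal O$.

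Let $\zeta$ be the first eigenfunction of $\mathcal O$, with maximum $1$. Since $b>\lambda_1$, we have $I_X(s\zeta)<I_X(0)$ for small $s>0$. So Lemma 3.2 holds. By the monotonicity assumption, (3.3), (3.5) and (3.6) hold with $\beta\ge0$. Hence Lemma 3.4(a) holds, and all points of the maximizer $X$ are active.

Let $v$ be a minimizer of $I_X$. Comparison with the torsion function shows that $R\{v\ge V/2\}$ lies in a fixed compact subset of $\Omega$. Choose smooth domains $\Omega'\Subset\Omega''\Subset\Omega$ containing this subset, with $\lambda_1(\Omega'')<b$. Put $\mathcal O'=\Omega'/R$.

Lemma 3.2(d), with $\mathcal U=\Omega''/R$ and $t=V/2$, gives $v\ge cV$ on $\mathcal O'$. If $X$ is empty, the same lemma with $t=V$ gives $v^*\ge V$.

**Step 2: an alternative.** Testing (3.2) with $\zeta$ yields
$$\int\zeta\,d\nu+\int\big(bR^2v-\tilde g(v)\chi_{\mathcal O_X}\big)\zeta=(b-\lambda_1)R^2\int v\zeta\ge c\varepsilon|\mathcal O|.$$
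For a small fixed $\delta>0$, let $\Sigma=\{x\in\mathcal O_X:v>V+(3+\delta)D\}$. The second integrand is at most $2\varepsilon$ everywhere, and at most $(2\delta+o(1))\varepsilon$ on $\mathcal O_X\setminus\Sigma$. Also $\nu_j(\mathcal O)\le C\kappa_j$, where $\kappa_j=\kappa(\bar v_j)\le2$. Thus
$$|\Sigma|\ge c|\mathcal O|\qquad\text{or}\qquad\sum_j\kappa_j\ge c\varepsilon|\mathcal O|.\tag{5.1}$$

**Step 3: proof of (3.8).** Use the notation of Lemma 3.4. Let $\xi_*$ be the mean of $\xi$ on $\mathcal O'$, and put $2^*=2n/(n-2)$. The scale invariant Sobolev–Poincaré inequality gives
$$\|\xi-\xi_*\|^2_{L^{2^*}(\mathcal O')}\le C\|\nabla\xi\|^2_{L^2(\mathcal O')}\le C\mathcal D.\tag{5.2}$$

On $\Sigma$, the truncation of $g$ gives
$$\Big|\frac{\tilde g(t)}t-\frac{\tilde g(v)}v\Big|\ge c\varepsilon V^{-2}|t-v|\qquad(0<t\le V+4D).$$
So (3.4) holds on $\Sigma$. In the first case of (5.1), averaging over $\Sigma$ gives
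$$\xi_*^2\le C\Big(\frac V{\varepsilon|\Sigma|}+|\Sigma|^{-2/2^*}\Big)\mathcal D=o(1)\mathcal D.$$

In the second case, put $\xi_j=V(\psi_j-1)$, and take all sums over $x_j\in X\cap X'$. Then $\mathcal K=\sum\kappa_j\ge c\varepsilon|\mathcal O|$. By (3.6), $\sum\kappa_j\xi_j^2\le CV\mathcal D$. The trace inequality on the disjoint balls $B^j$ and (5.2) give
$$\sum|\xi_j-\xi_*|^{2^*}\le C\mathcal D^{2^*/2}.$$
Averaging with the weights $\kappa_j/\mathcal K$, we get
$$\xi_*^2\le C\big(V/\mathcal K+\mathcal K^{-2/2^*}\big)\mathcal D=o(1)\mathcal D.$$

The balls in (3.8) lie in $\mathcal O'$, by Lemma 3.2(c). So in both cases
$$\ell^{-n}\int_{B_\ell(x)}\xi^2\le C\xi_*^2+C\ell^{2-n}\mathcal D=o(1)\mathcal D.$$
Hence Lemma 3.4(b) holds for $X$. The same estimate with $X'=X$ shows that $v$ is unique, since $\mathcal D=0$ forces $\xi\equiv\xi_*=0$.

**Step 4: conclusion.** Deleting a point gives (4.2). Then (4.5) gives $\#X\le C\varepsilon|\mathcal O|$, so adding a point is allowed. Steps 2 and 3 of Lemma 4.1, and the proof of Theorem 1.2, now apply unchanged with $N=\#X$.

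Finally, $v<V+D$, so $\Sigma$ is empty. By (5.1), $\#X\ge c\varepsilon|\mathcal O|\to\infty$. $\square$
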